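\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\der}{\mathrm{der}}

\begin{document}

\title{On the limits of unit resolution: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Bailleux showed that, on partial truth assignments, unit resolution computes exactly the monotone functions, at a cost polynomially related to their monotone circuit size. He concluded that some of these functions are computable in polynomial time and yet require exponentially many clauses. We give a short and complete proof of this result, including the lower bound, which is usually imported from circuit complexity. Working directly on the formula, we show that unit resolution needs $2^{\Omega(m^{1/3}/\log m)}$ clauses to detect perfect matchings in bipartite graphs with $m$ vertices on each side. Sunflower and spread lemmas are replaced by the observation that certain events are pairwise disjoint. The contribution is the proof: a larger exponent is known by other means.
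\end{abstract}

\section{Introduction and motivations}

When a constraint is encoded for a \textsc{sat} solver, one wants unit resolution to draw the consequences of a partial assignment, and one wants the encoding to be small. Bailleux \cite{bailleux} studied this trade-off by treating a \textsc{cnf} formula as a program that unit resolution executes. He called the functions computed in this way \emph{propagatable}. For functions with values \texttt{yes} and \texttt{no}, his main result has three parts.
\begin{enumerate}
\item A function is propagatable if and only if it is monotone.
\item It is propagatable with formulae of polynomial size if and only if it has monotone circuits of polynomial size.
\item Some propagatable functions are computable in polynomial time but require an exponential number of clauses. His example is perfect matching.
\end{enumerate}
As usual in this area, exponential means at least $2^{N^{\varepsilon}}$ for $N$ inputs and a fixed $\varepsilon>0$.

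The first two parts come from routine translations. The difficulty lies in the third, for which \cite{bailleux} appeals to a lower bound on monotone circuits. A reader who asks ``Why is no small formula enough?'' is therefore sent to a separate and much harder theory.

This paper proves all three parts. The lower bound rests on one counting lemma and one saturation procedure. The only probabilistic result it uses beyond Markov's inequality is the classical inequality of Harris, and even this can be replaced by a union bound at the price of a smaller exponent.

Section \ref{related} reviews the existing proofs and the ideas we borrow. Section \ref{functions} describes unit resolution as a system of rules. Section \ref{power} proves the first two parts (Theorems \ref{toformula} to \ref{characterization}) and then the third (Theorem \ref{lower}). Section \ref{synthesis} compares the argument with the closest earlier one.

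\section{Related works \label{related}}

Three lines of research bear on this paper.

The first relates unit resolution to monotone circuits. Bessiere, Katsirelos, Narodytska and Walsh \cite{bknw} proved a polynomial equivalence for consistency checkers of constraints, and Bailleux \cite{bailleux} obtained it for propagatable functions by means of reified formulae. Gwynne and Kullmann \cite[Theorem 6.1]{gk} write the stages of propagation directly as the layers of a circuit. Section \ref{circuits} uses the translations of these works, and we claim no new idea there. All three take their lower bounds from the literature on circuits.

The second line provides such bounds for polynomial time functions. Razborov \cite{razborov} obtained $m^{\Omega(\log m)}$ for perfect matching. Tardos \cite{tardos} obtained an exponential bound for another function, by combining the clique bound of Alon and Boppana \cite{ab} with an algorithm for the Lov\'asz theta function. Exponential bounds for linear algebraic functions follow from lifting theorems \cite{gkrs} or from sunflower lemmas under bounded independence \cite{sheshadri}. For perfect matching itself, the exponential bound invoked in \cite{bailleux} was established only in 2025, by Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov \cite{cgrss}. They derive the bound $2^{m^{1/3-o(1)}}$ from the robust sunflower lemma \cite{rossman,alwz}, and their proof is our main point of comparison. Rao \cite{rao} has since reached $2^{\Omega(\sqrt m)}$ through a spread lemma for matchings. We recover the exponent of \cite{cgrss}, but not that of \cite{rao}.

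The third line supplies our tools. The frame of the proof is Razborov's approximation method \cite{razborov}, with a probabilistic closure of the kind also used in \cite{rossman,ckr}. Perfect matchings and graphs with a small vertex cover are the standard positive and negative instances. Taking a union of independent sparse samples is familiar from \cite{alwz}. Counting by disjoint events comes from the probabilistic proof of the set-pair inequality of Bollob\'as \cite{bollobas}, \cite[Chapter 1]{as}, and our use of minimality is akin to the minimal fragments of Park and Pham \cite{pp}. What is new, to our knowledge, is Lemma \ref{count}. It bounds the number of minimal members of a family closed in this probabilistic sense without finding any sunflower or spread subfamily.

\section{Propagatable functions \label{functions}}

\subsection{Unit resolution}

A clause is a nonempty set of literals, and a \textsc{cnf} formula is a set of clauses. The \emph{size} of a formula is the sum of the cardinalities of its clauses. A set of literals is \emph{consistent} if it contains no two opposite literals. The consistent sets of literals on a set $V$ of variables are the \emph{partial assignments} of $V$. They form the set $\mathcal{I}_V$.

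\begin{definition}[rules]
A \emph{rule} $B\to a$ consists of a finite set $B$ of symbols, its \emph{premises}, and a symbol $a$. Given a system of rules, a set $J$ of symbols is \emph{stable} if $B\subseteq J$ implies $a\in J$ for every rule $B\to a$. The symbols \emph{derived} from a set $I$ are those of the least stable set containing $I$.
\end{definition}

The rules of a formula $\phi$ have literals as symbols. There is one for each clause $c\in\phi$ and each $l\in c$, namely
\[
\{\bar q : q\in c\setminus\{l\}\}\to l .
\]
Let $\der_\phi(I)$ be the set of literals that they derive from $I$. Unit resolution on $\phi$ under the assignment $I$ is the repeated application of these rules. It fails if $\der_\phi(I)$ is inconsistent, and otherwise it fixes exactly the literals of $\der_\phi(I)$.

\begin{example}
The rules of $\phi=(\bar a\vee b)\wedge(\bar b\vee\bar c)$ are $\{a\}\to b$, $\{\bar b\}\to\bar a$, $\{b\}\to\bar c$ and $\{c\}\to\bar b$. Hence $\der_\phi(\{c\})=\{c,\bar b,\bar a\}$.
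\end{example}

\subsection{Computing with unit resolution}

We keep the vocabulary of \cite{bailleux}, in which the name ``matching function'' has no connection with matchings in graphs.

\begin{definition}[matching function]
A \emph{matching function} is a map $f:D\to\{\mathtt{yes},\mathtt{no}\}$ with $D\subseteq\mathcal{I}_V$. It is \emph{monotone} if $f(I)=\mathtt{yes}$ implies $f(J)=\mathtt{yes}$ for all $I\subseteq J$ in $D$.
\end{definition}

\begin{definition}[propagator]
A \emph{propagator} $\langle\phi,V,s\rangle$ consists of a formula, a set of input variables and an output variable. Its variables are $s$ and those of $\phi$ and $V$, and its size is that of $\phi$. It \emph{computes} $f$ if, for every $I\in D$, the set $\der_\phi(I)$ is consistent, and contains $s$ exactly when $f(I)=\mathtt{yes}$. A function computed by some propagator is \emph{propagatable}.
\end{definition}

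The following normalization lets us bound the number of clauses, whatever their length.

\begin{lemma}\label{binary}
Suppose that a propagator $\langle\phi,V,s\rangle$ with $k$ clauses computes $f$, and let $K=|V|+k+1$. There is a system of rules on at most $3K^3$ symbols, each rule having at most two premises, which derives $s$ from $I\in D$ exactly when $f(I)=\mathtt{yes}$.
\end{lemma}

\begin{proof}
Let $I\in D$. At most one rule of each clause has all its premises in $\der_\phi(I)$, because the conclusion of one rule is opposite to a premise of every other. So $|\der_\phi(I)|<K$, and the clauses with more than $K$ literals can be deleted, since they are never used. This leaves at most $K^2$ variables and at most $K^2$ rules, each with fewer than $K$ premises. Replace each rule $\{b_1,\ldots,b_q\}\to a$ with $q>2$ by the chain $\{b_1,b_2\}\to z_2$, \ldots, $\{z_{q-1},b_q\}\to a$, where the $z_i$ are fresh symbols. There are now at most $2K^2+K^3$ symbols.
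\end{proof}

\section{Expressive power of propagators \label{power}}

\subsection{Propagators versus monotone circuits \label{circuits}}

A \emph{monotone circuit} is an acyclic network of \texttt{and} and \texttt{or} gates, each of which reads a set of earlier nodes. Gates that read the empty set give the constants. The \emph{Boolean representation} of $I\in\mathcal{I}_V$ has one bit for each literal $l$ on $V$, equal to $1$ when $l\in I$. Under this encoding, with \texttt{yes} read as $1$, a matching function $f$ becomes a partial Boolean function $f_{\mathbb B}$.

\begin{theorem}\label{toformula}
If $f_{\mathbb B}$ is computed by a monotone circuit with $g$ gates of fan-in at most $d$, where $d\geq1$, then $f$ is computed by a propagator with at most $gd+1$ clauses.
\end{theorem}

\begin{proof}
Name each input by its literal and each gate by a fresh variable, and feed the output to an extra one-input gate $s$. For an \texttt{and} gate $u$ reading $B$, take the clause $u\vee\bigvee_{b\in B}\bar b$. For an \texttt{or} gate $u$ reading $B$, take the clauses $u\vee\bar b$ with $b\in B$.

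Let $J$ consist of $I$ and the gates that evaluate to $1$ on $I$. By induction along the circuit, all of $J$ is derived from $I$. Moreover $J$ is stable: in a clause made for $u$, the rule that concludes $u$ agrees with the gate, and every other rule has the premise $\bar u\notin J$. So the derived set is $J$, which is consistent and contains $s$ exactly when the circuit outputs $1$.
\end{proof}

\begin{theorem}\label{tocircuit}
If $f$ is computed by a propagator with $n$ variables and $k\geq1$ clauses, then $f_{\mathbb B}$ is computed by a monotone circuit with $O(n^2k)$ gates.
\end{theorem}

\begin{proof}
Let $y^0_l$ be the input bit of $l$ if $l$ is a literal on $V$, and $0$ otherwise. Put
\[
y^{i+1}_l \;=\; y^i_l\ \vee \bigvee_{\text{rules }B\to l}\ \ \bigwedge_{b\in B} y^i_b .
\]
The sets $\{l: y^i_l=1\}$ grow strictly until they equal $\der_\phi(I)$. There are $2n$ literals, so $y^{2n}_s$ computes $f_{\mathbb B}$. Each of the $2n$ layers has one gate per literal and one per rule, and there are at most $2nk$ rules.
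\end{proof}

\begin{theorem}\label{characterization}
A matching function is propagatable if and only if it is monotone. A family of matching functions has propagators of size polynomial in $|V|$ if and only if its Boolean representations have monotone circuits with polynomially many gates.
\end{theorem}

\begin{proof}
A propagatable function is monotone because $\der_\phi(I)$ grows with $I$. If $f$ is monotone, the circuit $\bigvee_{J:f(J)=\mathtt{yes}}\bigwedge_{l\in J}l$ computes $f_{\mathbb B}$, and Theorem \ref{toformula} applies. The second statement follows from Theorems \ref{toformula} and \ref{tocircuit}. Indeed, a circuit with $g$ gates has fan-in at most $g+2|V|$, and a propagator of size $\sigma$ has at most $\sigma$ clauses and $\sigma+|V|+1$ variables.
\end{proof}

\subsection{Saturated families}

Fix $m$ left vertices and $m$ right vertices. A \emph{graph} is a set of edges between the two sides. For a set $C$ of vertices, $\Gamma(C)$ is the graph of all edges with at least one end in $C$.

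Fix also an integer $w\geq1$ and a real number $0<p<1$. A \emph{term} is a matching with at most $2w$ edges, possibly empty. A family of terms \emph{accepts} a graph if one of its members is contained in that graph, and \emph{rejects} it otherwise. A member is \emph{minimal} if none of its proper subsets is a member. A \emph{sample} is a random set $C$ that contains each of the $2m$ vertices independently with probability $p$.

\begin{definition}[saturated family]
A family $\A$ of terms is \emph{saturated} if it contains every term $T$ such that, for a sample $C$,
\begin{equation}\label{sat}
\Pr[\,\A\text{ accepts }T\cup\Gamma(C)\,]\geq 1/2 .
\end{equation}
\end{definition}

\begin{example}
Suppose that $\A$ contains $d\geq 1/(2p)$ one-edge terms, no two of which share a vertex. It accepts $\Gamma(C)$ with probability at least $1-(1-p)^{2d}>1/2$. If $\A$ is saturated, it therefore contains the empty term, which is then its only minimal member.
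\end{example}

The next lemma shows that saturation limits the minimal members of every size. We use Harris's inequality \cite{harris}, \cite[Chapter 6]{as}: if each of the events $F_1,\ldots,F_j$ depends only on a sample $C$ and is preserved when vertices are removed from $C$, then $\Pr[F_1\cap\cdots\cap F_j]\geq\Pr[F_1]\cdots\Pr[F_j]$.

\begin{lemma}\label{count}
For every $j\geq1$, a saturated family $\A$ has at most $(6j/p^2)^j$ minimal members with $j$ edges.
\end{lemma}

\begin{proof}
Draw a sample $C$ and, independently, a graph $H$ that contains each edge independently with probability $1/j$. For a minimal member $T$ with $j$ edges and vertex set $U$, let $E_T$ be the event that
\begin{enumerate}
\item[(a)] $U\subseteq C$;
\item[(b)] the edges of $H$ with both ends in $U$ are exactly those of $T$;
\item[(c)] for every $e\in T$, the family $\A$ rejects $(T\setminus\{e\})\cup\Gamma(C\setminus U)$.
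\end{enumerate}
Condition (a) has probability $p^{2j}$, and (b) has probability $j^{-j}(1-1/j)^{j(j-1)}\geq(3j)^{-j}$, where $0^0=1$. For $e\in T$, the term $T\setminus\{e\}$ is not in $\A$. By saturation, $\A$ rejects $(T\setminus\{e\})\cup\Gamma(C)$ with probability at least $1/2$, and it then rejects the subgraph appearing in (c). By Harris's inequality, (c) has probability at least $2^{-j}$. The three conditions are independent, since they concern $C\cap U$, $H$ and $C\setminus U$ respectively. Hence
\[
\Pr[E_T]\geq\bigl(p^2/(6j)\bigr)^j .
\]

It remains to check that these events are pairwise disjoint. Suppose that $E_T$ and $E_{T'}$ both hold with $T\neq T'$, and pick $e\in T\setminus T'$. Every edge of $T'$ lies in $H$ and has both ends in $C$. If both ends are in $U$, the edge belongs to $T\setminus\{e\}$ by (b). Otherwise it belongs to $\Gamma(C\setminus U)$. Thus $T'\subseteq(T\setminus\{e\})\cup\Gamma(C\setminus U)$, which contradicts (c).
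\end{proof}

\subsection{Propagators for perfect matching}

Let $V$ consist of one variable $x_e$ for each of the $m^2$ edges. For $I\in\mathcal{I}_V$, let $f_m(I)=\mathtt{yes}$ if and only if the graph $\{e:x_e\in I\}$ has a perfect matching. We identify a graph $G$ with the assignment $\{x_e:e\in G\}$.

\begin{theorem}\label{lower}
The functions $f_m$ are propagatable and computable in polynomial time. Any propagator that computes $f_m$, even if only on assignments without negative literals, has $2^{\Omega(m^{1/3}/\log m)}$ clauses.
\end{theorem}

\begin{proof}
The function $f_m$ is monotone, hence propagatable, and augmenting paths compute it in polynomial time. For the lower bound, let $m$ be large and set
\[
w=\lfloor m^{1/3}/\log_2 m\rfloor,\qquad t=\lceil 7m^{1/3}\rceil,\qquad p=1/(4t).
\]
Consider a system of rules, each with at most two premises, that derives $s$ from exactly the graphs with a perfect matching. We show that it has more than $2^w$ symbols. By Lemma \ref{binary}, the number $k$ of clauses then satisfies $3(m^2+k+1)^3>2^w$, which proves the theorem.

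Suppose that there are at most $2^w$ symbols. We attach a family $\A_a$ of terms to each symbol $a$. Initially $\A_{x_e}=\{\{e\}\}$ for each edge $e$, and the other families are empty. As long as possible, we add to some family $\A_a$ a new term $T$ for one of two reasons:
\begin{description}
\item[(R)] there is a rule $B\to a$ such that $\A_b$ accepts $T$ for every $b\in B$;
\item[(S)] the term $T$ and the current family $\A_a$ satisfy \eqref{sat}.
\end{description}
Fix one run of this procedure. There are at most $(m^2+1)^{2w}\leq m^{5w}$ terms, so it stops after at most $2^wm^{5w}\leq2^{6m^{1/3}}$ additions. All the final families are saturated. We prove two contradictory statements about the final family $\A_s$.

\begin{enumerate}
\item \emph{The empty term is not in $\A_s$.}

Draw independent samples $C_1,\ldots,C_t$ and let $G=\Gamma(C_1\cup\cdots\cup C_t)$. The union of the samples meets every edge of $G$, so $G$ can have a perfect matching only if this union has at least $m$ vertices. Its expected size is at most $2mtp=m/2$. By Markov's inequality, $G$ has a perfect matching with probability at most $1/2$.

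Call an addition of type (S) \emph{wrong} if $T\subseteq G$ although $\A_a$, just before the addition, rejects $G$. In that case this family rejects all the subgraphs $T\cup\Gamma(C_i)$ of $G$. These $t$ rejections are independent events, each of probability at most $1/2$ by \eqref{sat}. So the probability that some addition is wrong is at most $2^{6m^{1/3}}2^{-t}<1/2$. We can therefore fix a graph $G$ with no perfect matching and no wrong addition.

Throughout the run, if $\A_a$ accepts $G$ then $a$ is derived from $G$. This holds initially, and only the addition of a term $T\subseteq G$ can affect it. If that addition is of type (R), every $\A_b$ with $b\in B$ accepts $G$, so the premises are derived and so is $a$. If it is of type (S), then $\A_a$ already accepted $G$. Since $s$ is not derived from $G$, the final family $\A_s$ rejects $G$. Hence it does not contain the empty term.

\item \emph{The empty term is in $\A_s$.}

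Draw a perfect matching $P$ uniformly at random. It contains a given term with $j$ edges with probability $(m-j)!/m!\leq(2/m)^j$, because $j\leq2w\leq m/2$. By Lemma \ref{count}, for each symbol $a$ and each $1\leq j\leq 2w$, the probability that $P$ contains a minimal member of $\A_a$ with $j$ edges is at most
\[
\left(\frac{12j}{p^2m}\right)^j\leq\left(\frac{384\,wt^2}{m}\right)^j\leq4^{-j},
\]
since $wt^2/m=O(1/\log m)$. So $P$ contains a minimal member with more than $w$ edges of some family with probability at most $2^w\sum_{j>w}4^{-j}\leq1/3$. It contains a nonempty minimal member of $\A_s$ with probability at most $\sum_{j\geq1}4^{-j}=1/3$. Fix $P$ for which neither happens.

The set $J=\{a:\A_a\text{ accepts }P\}$ contains $x_e$ for every $e\in P$. It is also stable. Indeed, let $B\to a$ be a rule with $B\subseteq J$, and choose for each $b\in B$ a minimal member of $\A_b$ contained in $P$. There are at most two of these, each with at most $w$ edges, so their union $T\subseteq P$ is a term. No addition of type (R) remains possible, so $T\in\A_a$ and $a\in J$.

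Since $s$ is derived from $P$, it follows that $s\in J$. Thus $P$ contains a minimal member of $\A_s$, which is empty by the choice of $P$. \qedhere
\end{enumerate}
\end{proof}

\section{Synthesis and perspectives \label{synthesis}}

Theorems \ref{toformula} to \ref{lower} give the three parts of the main result of \cite{bailleux}, with the same bounds for the two translations and with the same example. The version of that example for general graphs on $2m$ vertices is included, since one can leave unassigned all the edges inside the two sides. With Theorem \ref{toformula}, Theorem \ref{lower} also shows that monotone circuits for bipartite perfect matching need $2^{\Omega(m^{1/3}/\log m)}$ gates, which reproves \cite[Theorem 1]{cgrss}.

The route to Theorem \ref{lower} through \cite{cgrss} has four stages. The formula is unrolled into a circuit. The gates are approximated one by one, by plucking sunflowers and discarding long terms. Sunflowers of matchings are obtained from sunflowers of vertex sets. Finally, these are supplied by the robust sunflower lemma, which requires extracting a spread subfamily and applying a spread lemma or Janson's inequality.

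Here the first stage is unnecessary, because the saturation procedure is indifferent to cycles among the rules. That procedure also takes the place of the second stage. The last two stages, which contain the difficulty, are replaced by the two paragraphs that prove Lemma \ref{count}, where the graph $H$ plays the part of the random blocks of \cite{cgrss}. The saving comes from asking for less. A sunflower lemma concerns an arbitrary large family, whereas the argument only needs to count the minimal members of a saturated one. For these, the definition of saturation already provides the required probability estimate.

Harris's inequality serves only to improve the exponent. If the threshold $1/2$ in \eqref{sat} is replaced by $1/(4w)$, a union bound gives condition (c) probability at least $1-j/(4w)\geq 1/2$, so Lemma \ref{count} still holds. An addition is then wrong with probability at most $2^{-t/(4w)}$. With $w=\lfloor m^{1/5}/\log_2m\rfloor$ and $t=4w\lceil7m^{1/5}\rceil$, there are at most $2^{6m^{1/5}}$ additions and $wt^2/m$ still tends to $0$. The same proof then gives $2^{\Omega(m^{1/5}/\log m)}$ clauses, which is still exponential.

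One question remains. The factor $j$ in the base of the bound of Lemma \ref{count} is what limits our exponent to $1/3$. It would be interesting to know whether an argument by disjoint events can also reach the exponent $1/2$ of \cite{rao}.

\end{document}
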